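# The Price of Continuity for Overdetermined Systems of Linear Equations in the $l_p$-Metric, $0<p<1$

Claude

*Autonomous unpublished manuscript*

We ask how nearly an overdetermined linear system with a fixed matrix can be solved in the metric $\|y\|_p=\sum|y_j|^p$, $0<p<1$, by a rule that is continuous in the right-hand side. For each $p$ and all large $m$, we construct a system of $m$ equations on which every such rule loses a factor of at least $m^{c(1-p)^2}$, where $c>0$ is absolute. We also prove an upper bound smaller by a power of $m$ than the factor $m^{1-p}$ guaranteed by $l_1$ minimization. The two exponents do not match. When the column space has codimension $k$ and $m$ is unrestricted, the worst factor is exactly $k^{1-p}$. Finally, no quotient map from $l_p$ onto an infinite-dimensional Banach space has a continuous right inverse, whereas every quotient map from $l_p$ onto $L_p[0,1]$ has one.

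## 1. Introduction

Let $A$ be a real matrix with $m$ rows and rank $n<m$, let $K$ be its column space, and consider the system
$$Ax=b.$$
For $0<p<1$, put
$$\|y\|_p=\sum_j|y_j|^p,\qquad \rho(b)=\min_x\|b-Ax\|_p. \tag{1.1}$$
Owens and Sreedharan [16] showed that this minimum can be found by comparing finitely many "corner points." As $b$ moves, the best corner changes and the solution jumps. For example, let $A=(1,1,1,1)^T$ and let $t>0$ be small. The solution is $x=0$ for $b=(0,0,1,1+t)$, and $x=1$ for $b=(-t,0,1,1)$.

For a norm, such jumps can be removed with an arbitrarily small relative increase in the error. We study the cost of removing them when $p<1$:

**(S)** Find the infimum $\kappa(K)$ of the numbers $\lambda$ for which some continuous $P:\mathbb R^m\to K$ satisfies $\|b-Pb\|_p\le\lambda\rho(b)$ for all $b$.

We call $P$ a *continuous solver of ratio $\lambda$*. It may depend on $A$ in any way, and no limit is placed on the work needed to evaluate it.

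Let $\kappa_p(m)$ be the supremum of $\kappa(K)$ over the proper subspaces of $\mathbb R^m$. Our main result is that, for $m\ge m_0(p)$,
$$m^{c(1-p)^2}\le\kappa_p(m)\le C_p\,(m\log m)^{(1-p)(2-p)/(4-3p)}, \tag{1.2}$$
where $c>0$ is absolute. Thus continuity alone forces a polynomial loss. We do not determine the exact exponent. We do find the exact worst constant in each codimension.

Section 3 restates (S) as a lifting problem and supplies the topological obstruction. Section 4 contains the construction behind the lower bound, and Section 5 proves the finite-dimensional results. Section 6 treats infinite systems and answers questions of Cabello Sánchez and Dobrowolski about the selection theorems of Bartle–Graves and Michael.

## 2. Basic Notions

For $0<q\le1$, the functional $\|\cdot\|_q$ defined as in (1.1) is subadditive and $q$-homogeneous, and $\|y\|_1\le\|y\|_q^{1/q}$. The Euclidean and maximum norms are written $|\cdot|_2$ and $|\cdot|_\infty$. Let $E$ be the orthogonal projection onto $K^\perp$, and put
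$$\Gamma=\{s\in K^\perp\mid\rho(s)=1\}.$$
If $k=m-n$, then $\Gamma$ is homeomorphic to the sphere $S^{k-1}$.

A cover has *order at most $D$* if no point belongs to more than $D$ of its members. Both $\mathbb R^d$ and $S^d$ have arbitrarily fine open covers of order at most $d+1$.

A vector is *$G$-sparse* if at most $G$ of its entries are nonzero. For a map $h:S\to T$ of finite sets and $\nu\in\mathbb R^S$, define $h\nu\in\mathbb R^T$ by
$$(h\nu)(t)=\sum_{h(a)=t}\nu(a).$$
A *gauge* is an even subadditive function $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$. We write $\psi(\nu)=\sum_a\psi(\nu(a))$, so that $\psi(h\nu)\le\psi(\nu)$. The gauges we use are $|t|^q$ and
$$\psi_k(t)=\min(|t|,1/k)\le k^{p-1}|t|^p. \tag{2.1}$$

The symbol $\operatorname{av}_\sigma$ denotes the average over a finite index set, and $\mathbb F_2$ is the field with two elements. The constants $C,C_1,C_2,\dots$ are absolute, and $C_p$ depends only on $p$.

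## 3. Problem (S\*)

With problem (S) we associate the following lifting problem.

**(S\*)** Find the infimum of $\max_{s\in\Gamma}\|\phi(s)\|_p$ over all continuous $\phi:\Gamma\to\mathbb R^m$ with $E\phi(s)=s$.

**THEOREM 3.1.** *The infimum in* (S\*) *is $\kappa(K)$.*

*Proof.* Given $P$, take $\phi(s)=s-Ps$. Given $\phi$, put $Pb=b$ for $b\in K$, and otherwise
$$Pb=b-\rho(b)^{1/p}\phi\big(\rho(b)^{-1/p}Eb\big).$$
Then $EPb=0$ and $\|b-Pb\|_p\le\rho(b)\max\|\phi\|_p$. This inequality also gives continuity at the points of $K$. Q.E.D.

**LEMMA 3.2.** *If $\Gamma$ has a finite open cover of order at most $D$ by sets of Euclidean diameter at most $\delta$, then*
$$\kappa(K)\le D^{1-p}+m^{1-p/2}\delta^p.$$

*Proof.* Let $(\lambda_i)$ be a partition of unity subordinate to the cover. Choose $s_i$ in the $i$th set, and choose $y_i$ with $Ey_i=s_i$ and $\|y_i\|_p=1$. Put
$$\phi(s)=\sum_i\lambda_i(s)y_i+\sum_i\lambda_i(s)(s-s_i).$$
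Then $E\phi(s)=s$. The first sum has $\|\cdot\|_p$ at most $\sum\lambda_i(s)^p\le D^{1-p}$. The second has Euclidean norm at most $\delta$, and Hölder's inequality completes the proof. Q.E.D.

The next lemma is a degree argument of the kind used for nonlinear widths (compare [8]).

**LEMMA 3.3.** *Let $|\cdot|$ be a norm on $\mathbb R^k$ with unit sphere $S$, and let $z_1,\dots,z_M$ lie in its unit ball. For every continuous $y:S\to\mathbb R^M$ there is $u\in S$ such that*
$$\Big|u-\sum_jy_j(u)z_j\Big|+\psi_k(y(u))\ge1.$$

*Proof.* Suppose not, and put
$$f(u)=\sum_j\operatorname{sgn}y_j(u)\,\big(|y_j(u)|-1/k\big)_+\,z_j.$$
Then $|f(u)-u|<1$ on $S$. Hence $f/|f|$ is homotopic to the identity and maps $S$ onto $S$. Since $\psi_k(y(u))<1$, fewer than $k$ terms of $f(u)$ are nonzero. Thus $S$ is covered by finitely many proper subspaces, which is impossible. Q.E.D.

## 4. Definitions and Lemmas

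To use Lemma 3.3 directly, one takes the $z_j$ to be a fine net and spends one equation on each of them. This requires exponentially many equations, and gives only a power of $\log m$ in (1.2). We shall instead record a vector of exponential length by polynomially many short marginals. The goal is Lemma 4.6: if suitable marginals are sparse and nearly consistent, then they nearly come from one sparse vector. The entries may have either sign, so cancellation must be controlled throughout.

In this section we fix $0<q<1$ and an integer $r\ge r_0(q)$, where $r_0(q)$ is sufficiently large.

**DEFINITION 4.1.** A finite family $(h_\sigma)$ of maps on a finite set $S$ is *$\eta$-lossless* if
$$\operatorname{av}_\sigma|h_\sigma(T)|\ge(1-\eta)|T|\qquad\text{for all }T\subset S\text{ with }|T|\le2^r.$$

This property survives restriction to a subset. It also survives replacing $h_\sigma$ by $h_\sigma\times\mathrm{id}$, as one sees by fixing the second coordinate. If two families are composed with independent indices, their losses add. Part (i) of the following lemma is the argument of Berinde, Gilbert, Indyk, Karloff and Strauss [3].

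**LEMMA 4.2.** *Let $(h_\sigma)$ be $\eta$-lossless, $\eta\le1/8$, and let $\nu$ be $2^r$-sparse.*

(i) *For every gauge $\psi$, $\operatorname{av}_\sigma\psi(h_\sigma\nu)\ge(1-2\eta)\psi(\nu)$.*

(ii) *If the vectors $\mu_\sigma$ are $G$-sparse, there is a $3G$-sparse $\nu'$ with*
$$\|\nu-\nu'\|_q\le4\operatorname{av}_\sigma\|h_\sigma\nu-\mu_\sigma\|_q.$$

*Proof.* (i) Order the support of $\nu$ by decreasing weight $\psi(\nu(a))$. Call a point *late* for $\sigma$ if an earlier point has the same image. Among the first $j$ points, at most $\eta j$ are late on average. Summation by parts shows that the average total weight of the late points is at most $\eta\psi(\nu)$. Each fiber contributes to $\psi(h_\sigma\nu)$ at least the weight of its first point minus the weights of its late points. This proves (i).

(ii) Starting from $T=\varnothing$, write $Y_\sigma=\operatorname{supp}\mu_\sigma\cup h_\sigma(T)$. As long as some $a\in\operatorname{supp}\nu\setminus T$ has $h_\sigma(a)\in Y_\sigma$ for at least half of the indices, add it to $T$. At the end,
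$$\tfrac78|T|\le\operatorname{av}_\sigma|Y_\sigma|\le G+\tfrac12|T|,$$
so $|T|\le3G$.

Let $\nu'$ be the restriction of $\nu$ to $T$, and let $\nu''=\nu-\nu'$. Outside $Y_\sigma$, the vectors $h_\sigma\nu''$ and $h_\sigma\nu-\mu_\sigma$ agree. By the stopping rule, the entries of $h_\sigma\nu''$ in $Y_\sigma$ contribute at most $\frac12\|\nu''\|_q$ on average. Part (i) now gives
$$\tfrac34\|\nu''\|_q\le\tfrac12\|\nu''\|_q+\operatorname{av}_\sigma\|h_\sigma\nu-\mu_\sigma\|_q.$$
Q.E.D.

**LEMMA 4.3.** *Suppose that $r\le w$ and $4w^7\le2^r$. There is a family of at most $16w^{14}$ linear maps $B_\sigma:\mathbb F_2^w\to\mathbb F_2^{4r}$ such that, for every $j$, the maps $x\mapsto B_\sigma x$ on $w\times j$ matrices are $w^{-4}$-lossless.*

*Proof.* We use the following theorem of Guruswami, Umans and Vadhan [13, Theorem 3.3]. Let $g$ be irreducible of degree $w$ over the field $\mathbb F_Q$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $f$ of degree less than $w$ and $\sigma\in\mathbb F_Q$, put
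$$B_\sigma f=\big((f^{h^i}\bmod g)(\sigma)\big)_{0\le i<t}.$$
Then every set $T$ of at most $h^t$ such polynomials satisfies
$$\sum_\sigma|B_\sigma(T)|\ge\big(Q-(w-1)(h-1)t\big)|T|.$$

Take $h$ to be the power of $2$ in $[2w^7,4w^7)$, $Q=h^2$, and $t=\lceil r/\log_2h\rceil$. Restrict to polynomials with coefficients in $\mathbb F_2$. As observed by Cheraghchi [6], the maps are then $\mathbb F_2$-linear. They have $2t\log_2h\le4r$ output bits. On single columns they are $\eta_0$-lossless with $\eta_0=w^{-4}/(2r)$, because $wt/h\le\eta_0$.

Now let $T$ be a set of at most $2^r$ matrices. Arrange them as the leaves of a tree that branches according to successive columns. Order the children of each node by decreasing numbers of leaves $a_1\ge a_2\ge\cdots$. Given $\sigma$, delete a child, with its leaves, if its column has the same image as that of an earlier child. The surviving matrices have distinct images.

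Among the first $j$ children, at most $2\eta_0(j-1)$ are deleted on average. By summation by parts, the average number of leaves deleted at this node is at most $2\eta_0\sum_{j\ge2}a_j$. A child other than the first has at most half the leaves of its parent, so each leaf lies below at most $r$ such children. The average total loss is therefore at most $2\eta_0r|T|=w^{-4}|T|$. Q.E.D.

We also apply these maps to shorter columns, by padding with zeros.

**DEFINITION 4.4.** Let $\Omega$ be a finite-dimensional vector space over $\mathbb F_2$. A *view* is a subspace $U$ of its dual, and we put $\Omega_U=\Omega/U^\perp$. If $V\subset U$ and $\mu\in\mathbb R^{\Omega_U}$, then $\mu|V$ denotes the image of $\mu$ under the natural map $\Omega_U\to\Omega_V$.

A *scheme* is a finite set of pairs $(U,V)$ of views with $V\subset U$, called *links*. Its *width* is the largest dimension of a view occurring in it. For $\varepsilon>0$, a *$(G,\varepsilon)$-family* on the scheme assigns a $G$-sparse vector $\mu_U\in\mathbb R^{\Omega_U}$ to each of its views, in such a way that
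$$\big\|\mu_U|V-\mu_V\big\|_q\le\varepsilon\qquad\text{for every link }(U,V).$$

We identify a linear map on $\Omega$ with the view spanned by its components. A point of $\Omega_{U+V}$ is thus a possible joint value of $U$ and $V$.

The next lemma recovers a sparse vector on one view from much smaller views.

**LEMMA 4.5.** *Let $w>120r$ and $4w^7\le2^r$. Put*
$$(w',v)=\begin{cases}(\lfloor w^{3/4}\rfloor,\ 16r^2),&w\ge r^8,\\ (\lfloor w/2\rfloor,\ 16r),&w<r^8.\end{cases}$$
*For every view $U$ with $\dim U\le w$, one can choose*

(a) *an indexed family of at most $w^C$ views $H_\alpha\subset U$, of dimension at most $v$, such that the maps $\Omega_U\to\Omega_{H_\alpha}$ are $\frac18$-lossless;*

(b) *for each $F\subset U$ with $\dim F\le v$, a scheme $\mathcal S(U,F)$ of subviews of $U$, with width at most $w'$ and at most $w^C$ links, in which $F$ occurs;*

*so that the following holds. Let $\mathcal F$ be a set of views as in* (b) *that includes all the $H_\alpha$. If $7G\le2^r$ and $\mu$ is a $(G,\varepsilon)$-family on $\bigcup_{F\in\mathcal F}\mathcal S(U,F)$, then some $3G$-sparse $\nu\in\mathbb R^{\Omega_U}$ satisfies*
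$$\big\|\nu|F-\mu_F\big\|_q\le3w^4\varepsilon\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Put $\eta=w^{-4}$. Since $r\ge r_0(q)$, we have $w\ge2000$ and $w\ge2/(1-q)$. Choose a basis $x_1,\dots,x_d$ of $U$ and use it as coordinates on $\Omega_U$. Take the maps $B_\sigma$ from Lemma 4.3.

*Step 1. The schemes.* If $w\ge r^8$, arrange the coordinates, padded with zeros, in a square matrix $x$ of order $\lceil\sqrt w\rceil$. Put
$$H_{\sigma\tau}=B_\sigma xB_\tau^T.$$
Let $Z_{\sigma i}$ be the matrix $B_\sigma x$ with one more row appended, namely the row of $x$ containing $x_i$. The *auxiliary views* are
$$H_{\sigma\tau},\qquad Z_{\sigma i},\qquad Z_{\sigma i}B_\tau^T,\qquad xB_\tau^T.$$

If $w<r^8$, split the coordinates into four blocks $x^1,\dots,x^4$ of length at most $\lceil w/4\rceil$, and put
$$H_{\sigma_1\sigma_2\sigma_3\sigma_4}=(B_{\sigma_1}x^1,\dots,B_{\sigma_4}x^4).$$
The auxiliary views are now these, and those obtained from them by replacing one $B_{\sigma_j}x^j$ by $x^j$.

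In both cases the $H_\alpha$ are compositions of at most four $\eta$-lossless families. This gives (a).

Represent $F$ by a linear map with $\dim F$ components. Let
$$F_i(x)=F(x_1,\dots,x_i,0,\dots,0),$$
so that $F_0=0$, $F_d=F$, and
$$F_i(x)=F_{i-1}(x)+x_iF(e_i). \tag{4.5.1}$$
Write $X_i$ for the view spanned by $x_i$, and let $\mathcal W_F$ consist of the views $F_i$, $X_i$ and $F_{i-1}+X_i$. The views of $\mathcal S(U,F)$ are $F$ and all sums $W+Z$ with $W\in\mathcal W_F$ and $Z$ auxiliary. Its links are all the inclusions among these views.

There are at most $w^C$ links. In the two cases the width is at most
$$16r^2+1+(4r+1)\lceil\sqrt w\rceil\qquad\text{and}\qquad 28r+1+\lceil w/4\rceil,$$
respectively. Each is at most $w'$, which gives (b).

In Steps 2 and 3, $\mu$ may be any $(G',\varepsilon)$-family on the union of the schemes, with $G'\le2^r$. Put
$$R(W)=\operatorname{av}_\alpha\|\mu_{W+H_\alpha}\|_q,\qquad R=R(0).$$

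*Step 2. Enlarging the $H_\alpha$ hardly increases the norm.* We claim that
$$R(W)\le(1+8w^{-3})R+10w\varepsilon\qquad(W\in\mathcal W_F,\ F\in\mathcal F). \tag{4.5.2}$$

Consider views $V\subset Z$ and $Z_\sigma\subset Z$ of one scheme, and suppose that the maps $\Omega_Z\to\Omega_{Z_\sigma}$ are $\eta$-lossless. Lemma 4.2(i) gives
$$\|\mu_V\|_q\le\|\mu_Z\|_q+\varepsilon\le(1-2\eta)^{-1}\big(\operatorname{av}_\sigma\|\mu_{Z_\sigma}\|_q+2\varepsilon\big). \tag{4.5.3}$$

Let $W=F_{i-1}$ or $W=0$. In the matrix case, apply (4.5.3) twice along the chain
$$W+X_i+H_{\sigma\tau}\ \subset\ W+Z_{\sigma i}\ \longrightarrow\ W+Z_{\sigma i}B_{\tau'}^T\ \subset\ W+xB_{\tau'}^T\ \longrightarrow\ W+H_{\sigma'\tau'}.$$
The arrows are $\eta$-lossless families indexed by $\tau'$ and $\sigma'$, respectively. Neither source depends on the index of its arrow.

In the block case, apply (4.5.3) once. Enlarge $B_{\sigma_j}x^j$ to the whole block $x^j$ containing $x_i$, and then pass to $B_{\sigma_j'}x^j$.

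In both cases, averaging over the initial index leaves the final index uniformly distributed. Hence
$$R(W+X_i)\le(1-2\eta)^{-2}\big(R(W)+4\varepsilon\big).$$
By (4.5.1) we also have $R(F_i)\le R(F_{i-1}+X_i)+\varepsilon$. Induction bounds each $R(W)$, $W\in\mathcal W_F$, by $(1-2\eta)^{-2w}(R+5w\varepsilon)$. This implies (4.5.2).

*Step 3. A first approximation.* We claim that some $G'$-sparse $\nu_1\in\mathbb R^{\Omega_U}$ satisfies
$$\operatorname{av}_\beta\big\|\nu_1|H_\beta-\mu_{H_\beta}\big\|_q\le R/10+168w^3\varepsilon. \tag{4.5.4}$$

If $|t_1|\ge|t_2|\ge\cdots$, concavity gives
$$\Big|\sum_jt_j\Big|^q\le|t_1|^q+q\sum_{j\ge2}|t_j|^q. \tag{4.5.5}$$
For $a\in\Omega_{H_\alpha}$, let $g_{\alpha W}(a)$ be a point of $\Omega_{W+H_\alpha}$ above $a$ at which $|\mu_{W+H_\alpha}|$ is largest. Write $\bar\mu=\mu_{W+H_\alpha}|H_\alpha$. Applying (4.5.5) in each fiber yields
$$\|\mu_{W+H_\alpha}-g_{\alpha W}\bar\mu\|_q\le\frac2{1-q}\big(\|\mu_{W+H_\alpha}\|_q-\|\bar\mu\|_q\big).$$
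Since $\|\bar\mu-\mu_{H_\alpha}\|_q\le\varepsilon$, it follows from (4.5.2) that
$$\operatorname{av}_\alpha\|\mu_{W+H_\alpha}-g_{\alpha W}\mu_{H_\alpha}\|_q\le\Delta:=8w^{-2}R+12w^2\varepsilon. \tag{4.5.6}$$

Give the point $a$ the weight $|\mu_{H_\alpha}(a)|^q$. For $W'\subset W$ in $\mathcal W_F$, call $a$ *bad* if $g_{\alpha W}(a)$ does not lie above $g_{\alpha W'}(a)$. Twice the total weight of the bad points equals
$$\big\|(g_{\alpha W}\mu_{H_\alpha})|(W'+H_\alpha)-g_{\alpha W'}\mu_{H_\alpha}\big\|_q.$$
The average of this quantity is at most $2\Delta+\varepsilon$. So the average bad weight is at most $2\Delta$.

Let $D_\alpha(a)\in\Omega_U$ be the point whose $i$th coordinate is the value of $x_i$ at $g_{\alpha X_i}(a)$. This definition does not involve $F$. Now fix $F\in\mathcal F$. Suppose that $a$ is bad for none of the at most $3w$ inclusions
$$X_i,\ F_{i-1},\ F_i\ \subset\ F_{i-1}+X_i.$$
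By (4.5.1) and induction on $i$, the value of $F_i$ at $g_{\alpha F_i}(a)$ is $F_i(D_\alpha(a))$. Consequently,
$$\operatorname{av}_\alpha\big\|(D_\alpha\mu_{H_\alpha})|F-(g_{\alpha F}\mu_{H_\alpha})|F\big\|_q\le2\cdot3w\cdot2\Delta.$$
With (4.5.6) and the links $(F+H_\alpha,F)$, this gives
$$\operatorname{av}_\alpha\big\|(D_\alpha\mu_{H_\alpha})|F-\mu_F\big\|_q\le14w\Delta=112R/w+168w^3\varepsilon.$$
Average over $F=H_\beta$. For some $\alpha$, the vector $\nu_1=D_\alpha\mu_{H_\alpha}$ satisfies (4.5.4).

*Step 4. Iteration.* Return to the given $(G,\varepsilon)$-family, and put
$$e(\nu)=\operatorname{av}_\alpha\big\|\mu_{H_\alpha}-\nu|H_\alpha\big\|_q.$$
If $\nu$ is $3G$-sparse, the residuals $\mu_V-\nu|V$ form a $(4G,\varepsilon)$-family. Step 3 gives a $4G$-sparse $\nu_1$ with
$$e(\nu+\nu_1)\le e(\nu)/10+168w^3\varepsilon.$$
Apply Lemma 4.2(ii) to $\nu+\nu_1$ and the original vectors $\mu_{H_\alpha}$. We obtain a $3G$-sparse $\nu'$ with
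$$e(\nu')\le5e(\nu+\nu_1)\le e(\nu)/2+840w^3\varepsilon.$$
Starting at $0$ and repeating, we reach a $3G$-sparse $\nu$ with $e(\nu)\le w^4\varepsilon$. Finally, (4.5.2) applied to its residuals gives
$$\big\|\mu_F-\nu|F\big\|_q\le2w^4\varepsilon+10w\varepsilon+\varepsilon\le3w^4\varepsilon$$
for every $F\in\mathcal F$. Q.E.D.

**LEMMA 4.6.** *Let $\dim\Omega=w_0$, where $r^{64\log_2r}\le w_0$ and $4w_0^7\le2^r$. Let $\mathcal O$ be a nonempty set of views of dimension at most $4r$. There is a scheme of width at most $120r$, with at most $w_0^{C}|\mathcal O|$ links, in which every member of $\mathcal O$ occurs and which has the following property. For each $(G,\varepsilon)$-family $\mu$ on it with $G\le2^r/w_0$, there is a $2^{r-1}$-sparse $\nu\in\mathbb R^\Omega$ such that*
$$\big\|\nu|F-\mu_F\big\|_q\le w_0^{26}\varepsilon\qquad(F\in\mathcal O).$$

*Proof.* Start with the links $(\Omega^*,F)$, $F\in\mathcal O$, where $\Omega^*$ is the whole dual space. Given a scheme $\mathcal S$ of width at most $w$, with $w>120r$, we form a scheme $\mathcal S'$ of width at most $w'$.

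For each view $U$ of $\mathcal S$, let $H_\alpha^U$ be the views supplied by Lemma 4.5. Let $\mathcal F_U$ consist of the $H_\alpha^U$, the $H_\alpha^V$ for every link $(U,V)$, and $U$ itself if $U\in\mathcal O$. Let $\mathcal S'$ be the union of all $\mathcal S(U,F)$ with $F\in\mathcal F_U$. The members of $\mathcal O$ still occur, and the number of links is multiplied by at most a fixed power of $w$.

Let $\mu$ be a $(G,\varepsilon)$-family on $\mathcal S'$ with $7G\le2^r$. Lemma 4.5 gives a $3G$-sparse $\nu_U$ for every view $U$ of $\mathcal S$. For a link $(U,V)$, both $\nu_U|H_\alpha^V$ and $\nu_V|H_\alpha^V$ are within $3w^4\varepsilon$ of $\mu_{H_\alpha^V}$. The vector $\nu_U|V-\nu_V$ is $6G$-sparse, so Lemma 4.2(i) gives
$$\big\|\nu_U|V-\nu_V\big\|_q\le\tfrac43\cdot6w^4\varepsilon\le w^5\varepsilon.$$
Thus $(\nu_U)$ is a $(3G,w^5\varepsilon)$-family on $\mathcal S$. On $\mathcal O$ it is within $w^5\varepsilon$ of $\mu$.

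Repeat the construction with $w_{j+1}=w_j'$ until $w_L\le120r$. The $w_j\ge r^8$ have product at most $w_0^{1+3/4+9/16+\cdots}=w_0^4$. There are at most $8\log_2r$ further steps, each with $w_j<r^8$. Hence
$$\prod_{j<L}w_j\le w_0^4\,r^{64\log_2r}\le w_0^5.$$
This bounds the number of links.

Each of these factors exceeds $3^6$, so $3^L\le w_0^{5/6}$ and $7\cdot3^LG\le2^r$. We may therefore pass back through all $L$ steps, and we let $\nu$ be the vector obtained for $\Omega^*$. The error parameter at least doubles at each step and ends at most $w_0^{25}\varepsilon$. The accumulated error on $\mathcal O$, including that of the initial links, is at most $3w_0^{25}\varepsilon$. Q.E.D.

## 5. Main Theorems

**THEOREM 5.1.** *There is an absolute constant $c>0$ such that, for every $0<p<1$ and all $m\ge m_0(p)$,*
$$\kappa_p(m)\ge m^{c(1-p)^2}.$$

*Proof.* Let $N$ be large in terms of $p$. Put
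$$q=\frac{1+p}2,\qquad r=\Big\lceil\frac{C_2\log_2N}{1-p}\Big\rceil,\qquad\Omega=\mathbb F_2^{N\times N},$$
where $C_2\ge15$ is chosen below. For large $N$, Lemmas 4.3 and 4.6 apply with $w=w_0=N^2$.

Let $\mathcal O$ consist of the coordinates $x_{ij}$ and the maps $B_\sigma:\Omega\to\mathbb F_2^{4r}$ of Lemma 4.3. Let $\mathcal V$ be the set of views in the scheme of Lemma 4.6. Then $|\mathcal V|\le N^{C_1}$, where $C_1$ does not depend on $C_2$.

Define $z(x)\in[-1,1]^N$ for $x\in\Omega$, and $\Pi:\mathbb R^\Omega\to\mathbb R^N$, by
$$z_i(x)=\sum_{j=1}^N2^{-j}(-1)^{x_{ij}},\qquad\Pi\xi=\sum_x\xi(x)z(x).$$
Observe that
$$|\Pi\xi|_\infty\le\max_{i,j}\big\|\xi|x_{ij}\big\|_1. \tag{5.1.1}$$

Our system has the unknown $\xi\in\mathbb R^\Omega$. Its rows are the entries of $\xi|U$ for $U\in\mathcal V$, of $B_\sigma\xi$, and of $\Pi\xi$. We scale the rows, and choose a right-hand side $b(u)$ linear in $u\in\mathbb R^N$, so that
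$$\|b(u)-A\xi\|_p=\operatorname{av}_{U\in\mathcal V}\big\|\xi|U\big\|_p+\operatorname{av}_\sigma\|B_\sigma\xi\|_p+2^{pN/2}\|u-\Pi\xi\|_p. \tag{5.1.2}$$
The number of rows is at most
$$N^{C_1}2^{120r}+16N^{28}2^{4r}+N\le N^{C_3/(1-p)}.$$
The columns are highly redundant, but only their span $K$ matters. We shall prove that
$$\kappa(K)\ge N^{1-p}/30. \tag{5.1.3}$$

Let $S$ be the boundary of $[-1,1]^N$. For each $u\in S$ there is $x\in\Omega$ with $|u-z(x)|_\infty\le2^{-N}$. Taking $\xi$ to be the unit vector at $x$ gives
$$\rho(b(u))\le2+N2^{-pN/2}\le3.$$
Suppose that (5.1.3) fails. Composing a solver with a linear right inverse of $A$ on $K$, we obtain a continuous $\xi:S\to\mathbb R^\Omega$ for which (5.1.2) is at most $N^{1-p}/10$. In particular, with $M=N^{C_1+1}$,
$$\big\|\xi(u)|U\big\|_p\le M,\qquad\operatorname{av}_\sigma\psi_N(B_\sigma\xi(u))\le\frac1{10},\qquad|u-\Pi\xi(u)|_\infty\le\frac1N. \tag{5.1.4}$$
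The middle inequality uses (2.1).

Put $G=\lfloor2^r/N^2\rfloor$, and let $\mu_U$ retain the $G$ entries of $\xi(u)|U$ of largest modulus. Each discarded entry has modulus at most $(M/G)^{1/p}$. If $C_2$ is large, then $M\le G$, and
$$\big\|\xi(u)|U-\mu_U\big\|_q\le M(M/G)^{(q-p)/p}\le M(M/G)^{(1-p)/2}\le2M^2N^{1-C_2/2}=:\delta.$$
Fix $C_2$ so large that $3N^{52}\delta\le1/N$. The $\mu_U$ form a $(G,2\delta)$-family. Lemma 4.6 therefore gives a $2^{r-1}$-sparse $\nu(u)\in\mathbb R^\Omega$ with
$$\big\|\nu(u)|F-\xi(u)|F\big\|_1\le1/N\qquad(F\in\mathcal O). \tag{5.1.5}$$

The map $\nu$ need not be continuous. However, Lemma 4.2(i) and (5.1.5) give
$$\|\nu(u)-\nu(u')\|_1\le2\operatorname{av}_\sigma\|B_\sigma\xi(u)-B_\sigma\xi(u')\|_1+4/N.$$
By uniform continuity of $\xi$, this is at most $5/N$ when $u$ and $u'$ are close enough. Averaging values of $\nu$ with a sufficiently fine partition of unity, we obtain a continuous $\tilde\nu$ with $\|\tilde\nu(u)-\nu(u)\|_1\le5/N$ on $S$.

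Now apply Lemma 4.2(i) with the gauge $\psi_N$. By (5.1.4) and (5.1.5),
$$\psi_N(\tilde\nu(u))\le\frac5N+2\operatorname{av}_\sigma\psi_N(B_\sigma\nu(u))\le\frac15+\frac7N.$$
By (5.1.1), (5.1.4) and (5.1.5), we also have $|u-\Pi\tilde\nu(u)|_\infty\le7/N$. For large $N$ these estimates contradict Lemma 3.3, applied to the maximum norm and the points $z(x)$. This proves (5.1.3).

Given a large $m$, take $N=\lfloor m^{(1-p)/C_3}\rfloor$ and add zero rows until there are $m$ rows. This cannot decrease $\kappa$. The theorem follows with $c=1/(2C_3)$. Q.E.D.

**COROLLARY 5.2.** *After decreasing $c$, the bound $\kappa(K)\ge m^{c(1-p)^2}$, $m\ge m_0(p)$, holds for a nonempty open set of $m\times n$ matrices, for some $n<m$. In particular, it holds for rational matrices in which every $n$ rows are independent (the Haar condition).*

*Proof.* Delete redundant columns. Every nearby matrix has column space $TK$, where $T$ is a linear map close to the identity. Such a $T$ changes $\|\cdot\|_p$, and hence $\kappa$, by a factor close to $1$. Rational Haar matrices are dense. Q.E.D.

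**THEOREM 5.3.** *For $0<p<1$ and $m\ge2$,*
$$\kappa_p(m)\le C_p(m\log m)^{(1-p)(2-p)/(4-3p)}.$$

*Proof.* Let $1\le t\le m$ be an integer, and put $\delta=t^{1/2-1/p}$. Given $y$ with $\|y\|_p=1$, round each entry toward zero to a multiple of $t^{-1/p}$. The result is $t$-sparse, and the squared Euclidean error is at most
$$t^{-(2-p)/p}\sum_j|y_j|^p=\delta^2.$$
Applying $E$ to the rounded vectors gives a finite set $Y$ with $\log|Y|\le C_pt\log m$. Every point of $\Gamma$ is within $\delta$ of $Y$.

By the Johnson–Lindenstrauss lemma [14], there is $g:Y\to\mathbb R^d$, with $d\le C_pt\log m$, such that
$$\tfrac12|y-y'|_2\le|g(y)-g(y')|_2\le|y-y'|_2.$$
By Kirszbraun's theorem, $g$ extends to a $1$-Lipschitz map on $\mathbb R^m$. If $s,s'\in\Gamma$ and $|g(s)-g(s')|_2\le\delta$, their nearest points in $Y$ are within $6\delta$ of each other. Hence $|s-s'|_2\le8\delta$.

Pull back to $\Gamma$ an open cover of $\mathbb R^d$ of order at most $d+1$ by sets of diameter at most $\delta$, and take a finite subcover. Lemma 3.2 gives
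$$\kappa(K)\le C_p\big[(t\log m)^{1-p}+(m/t)^{1-p/2}\big].$$
Choose $t$ so that $t\log m$ is comparable to $(m\log m)^{(2-p)/(4-3p)}$. Q.E.D.

**THEOREM 5.4.** *Let $0<p<1$ and $k\ge1$. The supremum of $\kappa(K)$, over all $m$ and all $K\subset\mathbb R^m$ of codimension $k$, equals $k^{1-p}$.*

*Proof.* The sphere $\Gamma$ has arbitrarily fine covers of order at most $k$. Lemma 3.2 gives $\kappa(K)\le k^{1-p}$.

Conversely, let $z_1,\dots,z_m$ be a $\delta$-net of the Euclidean unit sphere of $\mathbb R^k$, with $0<\delta<1$. Put $Qy=\sum y_jz_j$ and $K=\ker Q$. Approximating successive remainders by multiples of net points, we can write every unit vector as $Qy$ with
$$\|y\|_p\le\sum_{j\ge0}\delta^{jp}=(1-\delta^p)^{-1}.$$
Let $T$ be a linear right inverse of $Q$, and let $P$ be a continuous solver of ratio $\lambda$. Then $y(u)=Tu-PTu$ satisfies $Qy(u)=u$. By Lemma 3.3 and (2.1), for some unit vector $u$,
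$$1\le\psi_k(y(u))\le k^{p-1}\lambda(1-\delta^p)^{-1}.$$
Thus $\kappa(K)\ge(1-\delta^p)k^{1-p}$. Let $\delta\to0$. Q.E.D.

We now compare these results with earlier work. Continuous near-best approximation is surveyed by Alimov, Ryutin and Tsar'kov [1]. Brown and Lucier [4] showed that best $L_1$ approximation by polynomials of fixed degree, in a fixed number of variables, is near-best in $L_p$ for $p<1$. We know of no earlier lower bound for problem (S) that grows with the size of the system. Ge, Jiang and Ye [12] proved that exact $l_p$ minimization is strongly NP-hard. Theorem 5.1 needs no complexity assumption.

Several ideas in the proofs have earlier sources. The recursion in Lemma 4.6 is modeled on the composition of probabilistically checkable proofs. Its closest antecedent is the work of Dinur, Kindler, Raz and Safra [9], who used consistent signed integer combinations of local assignments to obtain almost polynomial gaps for the closest vector problem. Polynomial gaps for lattice and decoding problems were obtained in 2026; see Gao's account [11]. Here we need real entries, errors in every consistency relation, and a recovered vector that is stable in $l_1$. The combination of the Johnson–Lindenstrauss and Kirszbraun theorems in Theorem 5.3 follows Cohen, DeVore, Petrova and Wojtaszczyk [7].

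## 6. Infinite Systems

The Bartle–Graves theorem [2] says that every continuous linear surjection between Banach spaces has a continuous right inverse. Cabello Sánchez [5] asked whether this remains true for quasi-Banach spaces, and in particular whether it is true for a quotient map $l_p\to L_p$. The answers are no and yes, respectively.

A *$q$-Banach space* is a real linear space that is complete in a subadditive $q$-homogeneous norm. Every separable Banach space is a quotient of $l_p$, and so is $L_p[0,1]$.

**THEOREM 6.1.** *Let $0<p<q\le1$, and let $X$ be an infinite-dimensional $q$-Banach space. No continuous linear surjection $Q:l_p\to X$ has a continuous right inverse.*

*Proof.* Suppose that $\phi$ is one. It is bounded near $0$. Replacing it by $a^{-1}\phi(a\,\cdot)$ for small $a>0$, we may assume that $\|\phi(u)\|_p\le M$ whenever $\|u\|_X\le1$. Put $L=\sup_j\|Qe_j\|_X$, so that $\|Qy\|_X\le L\|y\|_q$.

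Choose $\tau>0$ with $L\tau^{q-p}M<\frac12$, and put
$$f_j(u)=\operatorname{sgn}\phi_j(u)\,\big(|\phi_j(u)|-\tau\big)_+.$$
On the unit ball, $\|Qf(u)-u\|_X<\frac12$, and $f(u)$ is $t$-sparse with $t=\lceil M\tau^{-p}\rceil$.

Let $S$ be the unit sphere of a subspace of $X$ of dimension $2t+1$. Since $\phi(S)$ is compact, only finitely many coordinates of $f$ are ever nonzero on $S$. On these coordinates, take a Vandermonde matrix $V$ with $2t$ rows and distinct nodes. It is injective on $t$-sparse vectors.

The Borsuk–Ulam theorem, applied to $Vf:S\to\mathbb R^{2t}$, gives $u\in S$ with $f(u)=f(-u)$. Then $2^q=\|2u\|_X<1$, a contradiction. Q.E.D.

**THEOREM 6.2.** *Let $0<p<1$. Every continuous linear surjection $Q$ of a $p$-Banach space $X$ onto $L_p[0,1]$ has a continuous right inverse.*

*Proof.* Write $\|f\|_p=\int|f|^p$. Let $D_j$ be the space of functions that are constant on the dyadic intervals of length $2^{-j}$. Lift the indicators of these intervals by the open mapping theorem. This gives linear maps $T_j:D_j\to X$ with $QT_jg=g$ and $\|T_jg\|_X\le M\|g\|_p$, where $M$ is independent of $j$.

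Define $P_jf\in D_j$ on each such interval $I$ as the mean of the $t$-quantiles of $f|_I$ over $\frac13\le t\le\frac23$. The map $P_j$ is continuous, because convergence in $L_p$ makes these quantiles converge boundedly and almost everywhere.

If $v$ is one of these quantiles and $a\in\mathbb R$, then $|f-a|\ge|v-a|$ on at least a third of $I$. Hence $\|P_jf-g\|_p\le3\|f-g\|_p$ for all $g\in D_j$. In particular,
$$\|P_jf\|_p\le3\|f\|_p,\qquad\|P_jf-f\|_p\le4\operatorname{dist}(f,D_j).$$

For $f\ne0$, let $j(f)$ be the least $j$ with $\operatorname{dist}(f,D_j)<\|f\|_p/16$. This function is locally bounded, so a partition of unity gives a continuous majorant $t(f)$ on $L_p\setminus\{0\}$. Write $t(f)=j+\theta$ with $j$ an integer and $0\le\theta<1$. Put
$$\chi(f)=(1-\theta)T_jP_jf+\theta T_{j+1}P_{j+1}f,\qquad\chi(0)=0.$$
Then $\chi$ is continuous and $\|\chi(f)\|_X\le6M\|f\|_p$. The remainder $Rf=f-Q\chi(f)$ satisfies $\|Rf\|_p\le\frac12\|f\|_p$. Therefore the series $\phi(f)=\sum_{i\ge0}\chi(R^if)$ converges uniformly on bounded sets, and $Q\phi(f)=f$. Q.E.D.

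*Remark 6.3.* Michael's theorem [15] provides a continuous selection for every lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space. Dobrowolski asked whether the Banach space can be replaced by $l_p$ [17, Problem 3]; see also [10]. The map $u\mapsto Q^{-1}(u)$ in Theorem 6.1 shows that it cannot.

In fact, Michael's conclusion fails on a compact metric domain in every metric linear space that is not locally convex. Such a space has a neighborhood $V$ of $0$ and simplices $\Delta_j\not\subset V$ whose vertices are within $1/j$ of $0$. On the one-point compactification of their disjoint union, let $\Phi(z)$ be the smallest face containing $z$, and let $\Phi(\infty)=\{0\}$. (A support map of this kind occurs in Filippov's example [17, Section 2].)

The map $\Phi$ is lower semicontinuous. A continuous selection maps each face of $\Delta_j$ into itself, and so maps $\Delta_j$ onto $\Delta_j$. It therefore takes values outside $V$ arbitrarily near $\infty$, contradicting continuity there.

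## 7. The $l_1$-Case

Section 3 remains valid for $p=1$. Lemma 3.2 then gives $\kappa(K)=1$ for every proper $K$, since the order of the cover no longer matters. The inequalities
$$\|y\|_1^p\le\|y\|_p\le m^{1-p}\|y\|_1^p$$
show that continuous near-best $l_1$ solvers achieve, for $0<p<1$, any ratio above $m^{1-p}$.

Since $(2-p)/(4-3p)<1$, Theorem 5.3 improves this guarantee by a power of $m$. Theorem 5.1 shows that some power of $m$ must remain. We leave open the problem of finding that power.
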